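# The Lévy Spin Glass as the High-Dimensional Limit of the RKKY Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy spin glass was proposed as a mean-field theory of dilute magnetic alloys, whose impurities interact through the oscillating power law of Ruderman, Kittel, Kasuya and Yosida (RKKY). We derive the model from this interaction. We first consider Ising spins on a Poisson process in $\mathbb R^d$, with couplings that decay like $|x-y|^{-d/\alpha}$ and carry independent bounded symmetric amplitudes. For $1/2<\alpha<2$, at any temperature and external field, the effective free energy converges as $d\to\infty$ to that of the Lévy model. So do the expected local statistics of a Gibbs sample and the mean bond overlap; the existence of these limits in the Lévy model is part of the result. The threshold $1/2$ is sharp for the free energy. We then treat the RKKY interaction itself, where $\alpha=1$ and the positions are the only disorder. In each dimension $d\ge3$, its effective free energy has a scaling limit as the concentration tends to zero. If the dimension is then sent to infinity, its effective free energy and expected local statistics converge to those of the Lévy model.

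## 1 Introduction

A metallic spin glass consists of a few magnetic atoms placed at random in a nonmagnetic host. Two of them at distance $r$ interact with strength proportional to $\cos(2k_Fr)/r^3$. Seen from one atom, the couplings therefore have a power-law tail of index $\alpha=1$. Cizeau and Bouchaud [4] kept this tail, discarded the geometry, and made all couplings independent. The result is the Lévy spin glass.

The mathematical study of this model is recent. Jagannath and Lopatto [10] proved that its free energy converges for $1<\alpha<2$. In the same range, Chen, Kim and Sen [3] obtained a variational formula at every temperature, using the cutoff scheme of [11], and determined the site and bond overlaps at high temperature. They left open the behavior of the overlaps at low temperature and for $\alpha\le1$. The Mézard–Parisi formula for the diluted models produced by the cutoff has since been proved by OpenAI [14] and Panchenko [16].

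The RKKY interaction is given in [3] as a principal reason to study the Lévy model. In this paper we ask whether the model is an actual limit of that interaction. Locally this is plausible, because a Poisson process in high dimension looks like a branching process [19]. A local description does not settle the question, however. A tree has no frustration, and the low temperature phase is created by long cycles, on which the geometry imposes strong dependence.

Mean-field limits at all temperatures are known in other settings. These include Kac models, both Gaussian and diluted [8, 9], and the Edwards–Anderson model in large dimension; see [6] and the references there for its free energy, and [2] for its local overlaps in a Gaussian field. In those models the bonds are independent and each spin has many potential partners. Here the positions determine a bounded number of strong partners for each spin. Moreover, for the RKKY interaction the signs are functions of the positions and the couplings are not absolutely summable.

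We prove that the Lévy model is the correct limit, for the free energy and for the local statistics of a Gibbs sample. No perturbation or exceptional set of temperatures appears in the statements. For the Lévy model with $1/2<\alpha<2$, we obtain along the way that the second moments of all site overlaps converge at every temperature, and that the mean bond overlap has a positive limit.

Our main tool is a factorization theorem for finitely many nearby sites. It is a local counterpart of the reproducibility property proved for mean-field models in [16, 17]. The perturbations used there couple tuples of exchangeable sites, while ours acts on one site at a time. It is related to the cascade fields of Mourrat [13] and to pinning arguments such as [5]. We combine it with interpolation for positive definite kernels [8, 9], the cavity scheme of [1], the bound of [7, 18], and the differentiability argument of [15].

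## 2 Main Results and Open Problems

Fix $1/2<\alpha<2$, $\beta>0$ and $h\in\mathbb R$. Given finitely many sites and couplings $J_{xy}$, let
$$Z=\sum_\sigma\exp\Big(\beta\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y+h\sum_x\sigma_x\Big),\qquad \sigma_x\in\{-1,1\},$$
and write $\langle\cdot\rangle$ for the Gibbs expectation. As in [3], we factor $Z=\widehat Z\prod\cosh(\beta J_{xy})$, where
$$\widehat Z=\sum_\sigma e^{h\sum_x\sigma_x}\prod_{\{x,y\}}\big(1+\sigma_x\sigma_y\tanh(\beta J_{xy})\big).$$
We call $\ln \widehat Z$ the effective free energy. The product of hyperbolic cosines does not affect the Gibbs measure, and its logarithm is not integrable when $\alpha\le1$.

In the *Lévy model*, the sites are $1,\dots,N$ and $J_{ij}=\pm v_{ij}^{-1/\alpha}$, with independent fair signs and independent $v_{ij}$ uniform on $[0,N]$. This is the Pareto disorder of [3, 4]. Set $F_N=N^{-1}\mathbb E\ln\widehat Z$.

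### 2.1 Independent Amplitudes

In the *Euclidean model*, the sites form a Poisson process $\Pi$ of unit intensity in $[0,\ell]^d$. Let $v_{xy}$ be the volume of a ball of radius $|x-y|$, and put
$$J_{xy}=\xi_{xy}\,v_{xy}^{-1/\alpha}.\tag{2.1}$$
The $\xi_{xy}$ are independent copies of a bounded symmetric variable $\xi$ with $\mathbb E|\xi|^\alpha=1$. Set $F_{d,\ell}=\ell^{-d}\,\mathbb E\ln\widehat Z$.

**Theorem 2.1.** Let $1/2<\alpha<2$, $\beta>0$ and $h\in\mathbb R$. The limits $f_d=\lim_{\ell\to\infty}F_{d,\ell}$ and $f=\lim_{N\to\infty}F_N$ exist and are finite, and
$$\lim_{d\to\infty}f_d=f.$$

**Remark 2.2.** For $\alpha>1$ the same holds with $Z$ in place of $\widehat Z$, since both limits increase by $\frac\alpha2\int_0^\infty x^{-1-\alpha}\ln\cosh(\beta x)\,dx$. For $\alpha\le1/2$ and $\xi=\pm1$, we have $F_{d,\ell}=-\infty$. Indeed, for large $t$, with probability at least a constant times $t^{-2\alpha}$, the process $\Pi$ is a single frustrated triangle with all $|J_{xy}|\ge t$. On this event $\ln\widehat Z\le C-2\beta t$.

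We turn to the Gibbs measure. A *local observable* consists of a finite tree $T$, a number $K>0$, and a bounded continuous function $g$ of couplings on the edges of $T$ and spins on its vertices. We require that $g$ vanish unless $|J_e|\ge K$ for every edge $e$. Let $S(\sigma)$ be the sum of $g$ over all injective maps from the vertices of $T$ to the sites. In the two models, set
$$G_N=N^{-1}\mathbb E\langle S\rangle,\qquad G_{d,\ell}=\ell^{-d}\,\mathbb E\langle S\rangle.$$
Examples are the magnetization and the density of a given pattern of satisfied and broken bonds, weighted by their strengths.

**Theorem 2.3.** Let $1/2<\alpha<2$, $\beta>0$ and $h\in\mathbb R$. For every local observable, $G=\lim_{N\to\infty}G_N$ exists, and
$$\lim_{d\to\infty}\limsup_{\ell\to\infty}|G_{d,\ell}-G|=0.$$

The site overlaps of [3] are $R_k=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^k$. Their bond overlap $Q_K$ is the average of $\sigma^1_i\sigma^1_j\sigma^2_i\sigma^2_j$ over the pairs with $|J_{ij}|\ge K$, of which there are asymptotically $K^{-\alpha}/2$ per site. Write
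$$\Theta(c,x)=\frac{c+\tanh\beta x}{1+c\tanh\beta x}.$$

**Corollary 2.4.** Under the same assumptions, there is a probability measure $\varpi$ on $[-1,1]$ such that $\mathbb E\langle R_k^2\rangle\to\int c^k\,\varpi(dc)$ in the Lévy model, for all $k\ge1$. For $K>0$, the expectation of $\sum_{\{x,y\}}\mathbf 1_{\{|J_{xy}|\ge K\}}\langle\sigma_x\sigma_y\rangle^2$, divided by $N$ or $\ell^d$, converges in both models, in the sense of Theorem 2.3, to
$$\frac\alpha4\int_{|x|\ge K}\int\Theta(c,x)^2\,\varpi(dc)\,\frac{dx}{|x|^{1+\alpha}}>0.$$

### 2.2 The RKKY Interaction

Now take $\alpha=1$ and replace the random amplitudes in (2.1) by
$$\xi_{xy}=\tfrac\pi2\cos(\omega|x-y|),\qquad\omega\ge1.$$
Denote the resulting quantities by $F^\omega_{d,\ell}$ and $G^\omega_{d,\ell}$. After rescaling space, this describes impurities of concentration $n$ with interaction proportional to $\cos(2k_Fr)/r^d$, at temperature and field proportional to $n$. Here $\omega=2k_Fn^{-1/d}$, so $\omega\to\infty$ is the dilute limit.

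**Theorem 2.5.** Let $\alpha=1$, $\beta>0$ and $h\in\mathbb R$. For each $d\ge3$, the limit $f_d^\omega=\lim_{\ell\to\infty}F^\omega_{d,\ell}$ exists. As $\omega\to\infty$, it converges to the value $f_d$ for $\xi=\frac\pi2\cos\vartheta$, with $\vartheta$ a uniform angle. Moreover, with $f$ and $G$ the limits in the Lévy model,
$$\lim_{d\to\infty}\lim_{\omega\to\infty}f_d^\omega=f,\qquad \lim_{d\to\infty}\limsup_{\omega\to\infty}\limsup_{\ell\to\infty}|G^\omega_{d,\ell}-G|=0$$
for every local observable.

For $d=3$, the first part is a form of the concentration scaling law of [20] for Ising spins.

### 2.3 Open Problems

1. Theorem 2.3 concerns one replica, and Corollary 2.4 concerns one bond. Do the joint local statistics of several replicas also converge?
2. Our argument uses compactness and gives no rate in $d$. How large is $f_d-f$?
3. Our results do not decide whether the RKKY model has a phase transition in a fixed dimension.

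### 2.4 Structure of the Paper

Section 3 truncates the couplings and introduces a source term. Section 4 reviews the Mézard–Parisi trials. Section 5 proves the factorization theorem, and Section 6 applies it to the truncated models. Section 7 proves the results of Section 2.1, and Section 8 proves Theorem 2.5. We use the Mecke formula [12] throughout. Constants $C$ do not depend on $d$, $\ell$ or $N$ unless we say so.

## 3 Reduction to Diluted Models

From now on we also use the amplitudes $\xi$ in the Lévy model, so that (2.1) holds in both models. Lemma 3.1 shows that this does not change the limits.

Fix a local observable and $p_0\in(0,1)$ with $p_0K^{-\alpha}<1$. Color each pair with $|J_{xy}|\ge K$ red, independently with probability $p_0$. By path counting, the red component of a site has bounded expected size. Let $S^\circ$ be the part of the sum $S$ coming from isomorphisms of $T$ onto an entire red component. Each component contributes a bounded amount to $S^\circ$.

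For $|\mu|\le1$, multiply the weight of $\sigma$ by $e^{\mu S^\circ(\sigma)}$. This defines convex functions $F_N(\mu)$ and $F_{d,\ell}(\mu)$. At $\mu=0$ the Gibbs measure does not depend on the colors. A copy of $T$ on which $g\neq0$ is a red component with probability $p_0^{|E(T)|}(1-p_0)^j$, where $j$ counts the other pairs with $|J|\ge K$ that touch it. Hence
$$\big|p_0^{-|E(T)|}F_N'(0)-G_N\big|\le Cp_0,\qquad\big|p_0^{-|E(T)|}F_{d,\ell}'(0)-G_{d,\ell}\big|\le Cp_0,\tag{3.1}$$
with $C$ independent of $p_0$.

Let $\varepsilon>0$ be so small that $|J_{xy}|\ge K$ implies $v_{xy}\le1/\varepsilon$. In the *truncated model*, indicated by a superscript $\varepsilon$, we replace $\tanh(\beta J_{xy})$ in $\widehat Z$ by
$$\theta_{xy}=\tanh(\beta J_{xy})\mathbf 1_{\{\varepsilon\le v_{xy}\le1/\varepsilon\}}.$$
The colors and $S^\circ$ are unchanged. Note that $|\theta_{xy}|\le\theta_0$ for some $\theta_0=\theta_0(\varepsilon)<1$.

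**Lemma 3.1.** Truncation changes $F_N(\mu)$ and $F_{d,\ell}(\mu)$ by at most $e(\varepsilon)$, where $e(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $N,d,\ell,\mu$. Replacing $\xi$ by a fair sign changes $F_N(\mu)$ by $o(1)$ as $N\to\infty$.

*Proof.* Adding a bond with $\theta=\tanh\beta J$ changes $\ln\widehat Z$ by $\ln(1+\theta\langle\sigma_x\sigma_y\rangle)$. If $|J|<K$, the average of this over the sign of $J$ lies in $[-\beta^2J^2/2,0]$. Deleting the bonds with $v>1/\varepsilon$ thus costs at most $C\int_{1/\varepsilon}^\infty v^{-2/\alpha}dv$ per site, which tends to zero.

Next, $1+\theta\langle\sigma_x\sigma_y\rangle$ is at most $2$. It is at least $1-|\theta|\ge e^{-2\beta|J_{xy}|}$, and also at least the Gibbs probability that $\theta\sigma_x\sigma_y\geq0$. Conditioning on all spins other than $\sigma_x$ gives
$$\big|\ln(1+\theta\langle\sigma_x\sigma_y\rangle)\big|\le C+2\beta\sum_{z\ne y:\ v_{xz}\le1/\varepsilon}\min(|J_{xy}|,|J_{xz}|).\tag{3.2}$$
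Deleting the bonds with $v<\varepsilon$ one at a time therefore costs at most
$$C\varepsilon+C\int_0^\varepsilon\!\int_0^{1/\varepsilon}\max(v,v')^{-1/\alpha}\,dv'\,dv.$$
This tends to zero because $\alpha>1/2$.

Finally, in the Lévy model $\mathbb P(|J|>x)\le x^{-\alpha}/N$, with equality for $x\ge\|\xi\|_\infty N^{-1/\alpha}$. Fix $x<K$. Deleting the couplings smaller than $x$ costs $O(x^{2-\alpha})$, and for large $N$ the law of those that remain does not depend on $\xi$. ∎

In the truncated Euclidean model, cut the cube into subcubes of side $\ell'$. Each severed pair with $v_{xy}\le1/\varepsilon$ changes $\ln\widehat Z$ by a bounded amount, so
$$|F^\varepsilon_{d,\ell}(\mu)-F^\varepsilon_{d,\ell'}(\mu)|\le C_{d,\varepsilon}\big(1/\ell'+\ell'/\ell\big).\tag{3.3}$$
Thus $f_d^\varepsilon(\mu)=\lim_\ell F^\varepsilon_{d,\ell}(\mu)$ exists, and periodic boundary conditions give the same limit. By Lemma 3.1, $f_d(\mu)=\lim_\ell F_{d,\ell}(\mu)$ exists and is finite.

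Let $\nu$ be the image of $dv\otimes\mathrm{Law}(\xi)$, with $0<v\le1/\varepsilon$, under the map $(v,\xi)\mapsto\theta$. It is a symmetric measure of mass $1/\varepsilon$. We write $\nu=\nu^\circ+\nu'$ for its red and non-red parts.

## 4 Nested Means and the Interpolation Bound

### 4.1 Nested Means

Consider a probability measure $P$ and a right-continuous filtration $(\mathcal F_t)_{0\le t\le1}$ that changes only at times $0<r_1<\dots<r_n=1$. Put $r_0=0$. For a bounded $\mathcal F_1$-measurable $W$, define $X_t=X_t(W)$, constant on each $[r_{l-1},r_l)$, by
$$X_1=W,\qquad X_{r_{l-1}}=r_l^{-1}\ln E\big[e^{r_lX_{r_l}}\mid\mathcal F_{r_{l-1}}\big].$$
The *tilt* $P^W$ has density $\exp\sum_lr_l(X_{r_l}-X_{r_{l-1}})$. Summing by parts, its conditional density given $\mathcal F_t$ is
$$\exp\Big(W-tX_t-\int_t^1X_r\,dr\Big).\tag{4.1}$$
Nested means increase with their exponents. Together with the inequalities of Jensen and Hoeffding, this gives the second of the bounds
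$$|X_t(W)-X_t(W')|\le\|W-W'\|_\infty,\qquad0\le X_t(W)-E[W\mid\mathcal F_t]\le\tfrac12\|W\|_\infty^2.\tag{4.2}$$
The first is immediate. By backward induction,
$$X_t^{P^W}(W')=X_t(W+W')-X_t(W),\qquad(P^W)^{W'}=P^{W+W'}.\tag{4.3}$$

### 4.2 Types

Fix a *grid* $0<t_0<\dots<t_L=1$. Let $\mathcal S_L=\{-1,1\}$, and let $\mathcal S_{k-1}$ be the compact space of probability measures on $\mathcal S_k$. For a function $W$ of $m$ spins, define continuous functions $\Psi_k(W;\cdot)$ on $\mathcal S_k^m$ by $\Psi_L(W;\cdot)=W$ and
$$\Psi_{k-1}(W;\tau_1,\dots,\tau_m)=\frac1{t_k}\ln\int e^{t_k\Psi_k(W;\,\cdot\,)}\,d(\tau_1\otimes\dots\otimes\tau_m).$$
Write $\Psi=\Psi_0$. It is additive over functions of disjoint sets of spins.

Elements of $\mathcal S_0$ are called *types*. A type $\tau$ generates a Markov chain: $\tau(0)=\tau$, and $\tau(k)$ is drawn from $\tau(k-1)$ at time $t_k$. The chain ends in a spin. Conversely, a spin $s$ on a filtered space has a type $\tau(0)$, defined by
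$$\tau(L)=s,\qquad\tau(k-1)=\mathrm{Law}\big(\tau(k)\mid\mathcal F_{t_{k-1}}\big).\tag{4.4}$$

A *gadget* consists of input spins with given types, internal spins, one of which is the *output*, and a real function $U$ of all these spins. Run independent chains for the inputs, adjoin uniform internal spins at time $1$, and tilt by $U$. The type of the output is then denoted by $\hat\tau$.

Take gadgets $U_1,\dots,U_m$ on disjoint sets of spins and a function $W$ of their outputs. Let $W^*=\ln\sum e^{W+U_1+\dots+U_m}$, where the sum is over internal spins, and define $0^*$ in the same way with $W=0$. If $\boldsymbol\tau$ lists all the input types, then
$$\Psi(W^*;\boldsymbol\tau)-\Psi(0^*;\boldsymbol\tau)=\Psi(W;\hat\tau_1,\dots,\hat\tau_m).\tag{4.5}$$
Indeed, the tilt by $\sum U_i$ is the product of the separate tilts. By (4.3), the left side is $X_0(W)$ under this product. Backward induction identifies it with the right side.

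### 4.3 The Interpolation Bound

Let $(w_\gamma)_{\gamma\in\mathbb N^{L-1}}$ be the Ruelle cascade with parameters $t_1,\dots,t_{L-1}$. Given a type, run its chain along the cascade tree, with conditionally independent steps to the children of each vertex. Let $m_\gamma\in[-1,1]$ be the mean of the measure $\tau(L-1)$ at the leaf $\gamma$. For such arrays $m^1,\dots,m^n$, independent of each other and of the weights, Proposition 2 of [18] states that
$$\Psi(W;\tau_1,\dots,\tau_n)=\mathbb E\ln\sum_\gamma w_\gamma\sum_se^{W(s)}\prod_i\frac{1+s_im^i_\gamma}2.\tag{4.6}$$
Put $W_\theta(s,s')=\ln(1+\theta ss')$. For $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_k)$, put $r_{\boldsymbol\gamma}(\tau)=\mathbb E\,m_{\gamma_1}\cdots m_{\gamma_k}$. Expanding the logarithm gives
$$\Psi(W_\theta;\tau,\tau')=-\sum_{k\ge1}\frac{(-\theta)^k}k\mathcal K_k(\tau,\tau'),\qquad\mathcal K_k(\tau,\tau')=\sum_{\boldsymbol\gamma}\mathbb E[w_{\gamma_1}\cdots w_{\gamma_k}]\,r_{\boldsymbol\gamma}(\tau)r_{\boldsymbol\gamma}(\tau').\tag{4.7}$$
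Thus $\mathcal K_k$ is an average of kernels $r\otimes r$ with $|r|\le1$.

A *trial* is a grid together with a probability measure $\rho$ on $\mathcal S_0$. A *$\rho$-field* at site $i$ is a factor $1+\theta\sigma_im_\gamma$, where $m$ is a fresh array whose type is drawn from $\rho$. The *value* of a spin system with such factors is the expectation of $\ln\sum_\gamma w_\gamma Z_\gamma$, where $Z_\gamma$ is its partition function at the leaf $\gamma$.

Let $\mathcal A(\rho)$ be the value of one spin in the field $h$, with $\rho$-fields whose parameters $\theta$ form a Poisson process of intensity $\nu$. Define
$$\mathcal B(\nu,\rho)=\int\Psi(W_\theta;\tau,\tau')\,\nu(d\theta)\rho(d\tau)\rho(d\tau'),\qquad\mathcal P(\rho)=\mathcal A(\rho)-\tfrac12\mathcal B(\nu,\rho).$$
Let $\mathcal P_\varepsilon$ be the infimum of $\mathcal P$ over all trials. The next lemma is the interpolation of [7, 18], in the form that we need.

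**Lemma 4.1.** Consider $N$ spins with a random log-weight of integrable supremum norm, possibly including $\rho$-fields. Let $\nu_1$ be a finite symmetric measure on $[-\theta_0,\theta_0]$. Let $\Phi_{\rm edge}$ be the value after adding edges $W_\theta$ with uniform endpoints at Poisson intensity $N\nu_1/2$. Let $\Phi_{\rm field}$ be the value after instead adding $\rho$-fields at intensity $\nu_1$ at each site. Then
$$\Phi_{\rm edge}\le\Phi_{\rm field}-\tfrac N2\mathcal B(\nu_1,\rho).$$

*Proof.* At time $t\in[0,1]$, add fields at intensity $(1-t)\nu_1$ per site. Also add edges and factors $1+\theta m_\gamma m'_\gamma$, each at total intensity $tN\nu_1/2$. By Poisson differentiation and expansion of the logarithm, the derivative of the value is
$$-\frac N2\sum_{k\text{ even}}\frac1k\int\theta^kd\nu_1\ \mathbb E\Big\langle\Big(R_k-\int r_{\boldsymbol\gamma}\,d\rho\Big)^2\Big\rangle\le0.$$
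By (4.6) and the additivity of $\Psi$, the value at $t=1$ is $\Phi_{\rm edge}+\frac N2\mathcal B(\nu_1,\rho)$. ∎

## 5 Establishing the Local Factorization

### 5.1 A Single-Site Perturbation

A *monomial* is a product of finitely many of the symbols $\sigma,\chi_1,\chi_2,\dots$, and a *polynomial* is a linear combination of monomials. Choose distinct $s_i\in(0,1)$ and monomials $a_i$, for $i\ge1$, with the following two properties.

- The monomial $a_i$ involves only $\sigma,\chi_1,\dots,\chi_{i-1}$.
- For every monomial $a$ and every open interval $I\subset(0,1)$, infinitely many $i$ have $a_i=a$ and $s_i\in I$.

Fix $0<\delta\le1/2$ and put $\lambda_i=\delta^{2^i}$. Then $\sum_i\lambda_i\le\delta$ and $\sum_{j>i}\lambda_j\le2\lambda_i^2$.

Consider any finite spin system with log-weight $H(\sigma)$. Give each site $u$ additional variables $\chi_{1,u},\dots,\chi_{d,u}\in\{-1,1\}$, called *marks*. Write $a_u$ for the monomial $a$ evaluated at $u$, and set
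$$\widetilde H=H+\sum_u\sum_{i\le d}\lambda_i\chi_{i,u}\,a_{i,u}.$$
For $t<1$, let $\mathcal F_t$ be generated by the marks with $s_i\le t$. Let $\mathcal F_1$ be generated by all marks and spins. Starting from the uniform measure, define
$$\Phi=X_0(\widetilde H)+(\text{number of sites})\ln2.$$
By (4.2), removing the marks of one site changes $\Phi$ by at most $\delta$. Removing all marks leaves $\ln\sum_\sigma e^{H(\sigma)}$.

Henceforth $P$ and $E$ refer to the tilt of the uniform measure by $\widetilde H$, and $a_u(t)=E[a_u\mid\mathcal F_t]$.

**Lemma 5.1.** Fix $i\le d$ and write $a=a_i$, $s=s_i$, $\lambda=\lambda_i$. The following hold with absolute constants.

(a) If $t<s$ and the monomial $b$ does not involve $\chi_i$, then
$$E[b_u\chi_{i,u}\mid\mathcal F_t]=\lambda E\Big[b_u\Big(a_u-\int_s^1a_u(r)\,dr\Big)\Bigm|\mathcal F_t\Big]+O(\lambda^2).$$

(b) Let $\Delta_u=a_u(s)-a_u(s-)$. For any numbers $w_u\ge0$ with $\sum w_u\le1$,
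$$s\,E\sum_{u,u'}w_uw_{u'}\mathrm{Cov}(a_u,a_{u'}\mid\mathcal F_s)^2\le C\Big[\Big(\sum_uw_uE\Delta_u^2\Big)^{1/2}+\lambda+\frac{|w|_2}\lambda\Big].$$

*Proof.* Fix $u$ and write $\chi=\chi_{i,u}$. Let $P'$ be the tilt in which the terms $j\ge i$ at site $u$ are omitted. Under $P'$, the mark $\chi$ is a fair sign independent of all other variables. By (4.3), $P=(P')^W$ with $W=\lambda\chi a_u+O(\lambda^2)$.

By (4.1), conditional expectations of bounded variables under $P$ and $P'$ differ by $O(\lambda)$. By (4.2),
$$X_r^{P'}(W)=\lambda\chi\,E'[a_u\mid\mathcal F_r]\,\mathbf 1_{\{r\ge s\}}+O(\lambda^2).$$
Put $\Gamma=a_u-\int_s^1E'[a_u\mid\mathcal F_r]\,dr$, which does not depend on $\chi$. For $t<s$, the density (4.1) is $1+\lambda\chi\Gamma+O(\lambda^2)$. This proves (a).

For $t=s$, the density is $1+\lambda\chi(\Gamma-sE'[a_u\mid\mathcal F_s])+O(\lambda^2)$. It follows that, for every site $u'$,
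$$\Delta_{u'}=\Delta^\circ_{u'}+\lambda\chi M_{uu'}+O(\lambda^2),\tag{5.1}$$
where $\Delta^\circ_{u'}=E'[a_{u'}\mid\mathcal F_s]-a_{u'}(s-)$ does not depend on $\chi$, and $M$ is the matrix
$$M=s\,\mathrm{Cov}(a\mid\mathcal F_s)+\int_s^1E\big[\mathrm{Cov}(a\mid\mathcal F_r)\mid\mathcal F_s\big]\,dr.$$
Under $P$, the conditional mean of $\chi$ given all other variables is $O(\lambda)$. Multiplying (5.1) by $\chi a_ua_{u'}$ and taking expectations therefore gives
$$E[a_ua_{u'}M_{uu'}]\le\lambda^{-1}E[\chi_{i,u}a_u\,a_{u'}\Delta_{u'}]+CE|\Delta_{u'}|+C\lambda.\tag{5.2}$$

Sum (5.2) against $w_uw_{u'}$. In the order of positive semidefinite matrices, both $M/s$ and $E[aa^{\mathsf T}\mid\mathcal F_s]$ dominate $\mathrm{Cov}(a\mid\mathcal F_s)$. The sum on the left thus dominates the left side of (b).

On the right, apply the Cauchy–Schwarz inequality and the bound
$$\Big\|\sum_uw_u\chi_{i,u}a_u\Big\|_{L^2(P)}\le|w|_2+C\lambda.$$
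To see this bound, condition on everything except the marks $(\chi_{i,u})_u$ and reveal these one at a time. The sum is a martingale plus a drift of size $O(\lambda)$. ∎

### 5.2 Tree Patterns

We now work on a torus of side $\ell_d\ge d$ and volume $V=\ell_d^d$, and let $d\to\infty$. Fix $D\ge1/\varepsilon$. Let $B$ be the centered ball of volume $D$, whose radius is $R=O(\sqrt d)$. Set
$$q=\tfrac12\big(D^{-1}\mathbf 1_B+V^{-1}\big).$$
A *tree pattern* is a fixed finite tree placed at random on the torus. Its root is uniform, and the displacements along its edges are independent with density $q$. A displacement is called *short* or *long* according to the component of $q$ from which it is drawn.

With probability tending to one, the short displacements have length $(1-o(1))R$ and are nearly orthogonal. Hence distinct vertices are at distance at least $R/2$, and nonadjacent vertices are at distance greater than $R$. We will use these facts together with
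$$\mathrm{vol}\big((y+B)\cap(y'+B)\big)\le D\big(1-|y-y'|^2/4R^2\big)_+^{d/2}.\tag{5.3}$$

Attach $r$ further leaves to vertices of a pattern. Let $U_1,\dots,U_r$ be their positions, and let $\bar q$ be the joint density of these positions. We use $\bar q$ also for its marginal and conditional densities. The subscript $-j$ means that coordinate $j$ is omitted.

**Lemma 5.2.** For each $j$, we have $\bar q(U_j\mid U_{-j})\to0$ in probability.

*Proof.* We may condition on more variables, because the ratio of the old conditional density to the new one, evaluated at $U_j$, has mean at most one. Let $y$ be the parent of $U_j$. Condition on all vertices other than $y$ and $U_j$, and on which displacements are short.

Suppose $y$ has $k$ short edges besides the edge to $U_j$. If $k=0$ or the edge to $U_j$ is long, the conditional density is $1/V$. Otherwise $y$ is conditionally uniform on an intersection of $k$ balls of radius $R$. Let $y'$ be a conditionally independent copy of $y$. The conditional density at $U_j$ then has mean $D^{-2}\,\mathbb E\,\mathrm{vol}((y+B)\cap(y'+B))$.

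With probability tending to one, the centroid of the $k$ centers lies within $R(\sqrt{1-1/k}+o(1))$ of each center. The intersection then contains a ball of radius $R/3k$. Hence $\mathbb P(|y-y'|\le R/6k)\le2^{-d}+o(1)$, and (5.3) finishes the proof. ∎

### 5.3 Factorization of Nested Means

A *base system* is a Poisson process $\Pi$ of intensity at most one on the torus, with an arbitrary random log-weight and the marks of Section 5.1. From here on, $\mathbb E$ averages over both the disorder and $P$. For families of random variables indexed by sites, or by $r$-tuples of distinct sites, put
$$\|\psi\|^2=\frac1V\,\mathbb E\sum_{u\in\Pi}\psi_u^2,\qquad [\![Y]\!]=\mathbb E\sum_{u_1,\dots,u_r}\bar q(u_1,\dots,u_r)\,|Y(u_1,\dots,u_r)|.$$
The sums $\sum_{u\in\Pi}q(u-y)$ have bounded moments, and each vertex of a pattern is uniform on the torus. By the Cauchy–Schwarz inequality,
$$[\![\psi_{u_j}]\!]\le C\|\psi\|.\tag{5.4}$$

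For each monomial $a$, the function $t\mapsto\|a(t)\|^2$ is nondecreasing and at most one. By Helly's theorem, any sequence of dimensions has a subsequence along which all these functions converge pointwise, to limits $n_a$. We work along such a subsequence for the rest of this section.

Call $t\in(0,1)$ *regular* if every $n_a$ is continuous at $t$. Only countably many $t$ are not regular. For $t<t'$, the martingale property gives $\|a(t')-a(t)\|^2\to n_a(t')-n_a(t)$.

Let $\mathcal C_t$ be the set of uniformly bounded, $\mathcal F_t$-measurable families $\psi=(\psi_u)$, one for each $d$, such that
$$\inf_{b}\limsup_{d\to\infty}\|\psi-b(t)\|=0,$$
where the infimum is over polynomials. This is a vector space, closed under uniform limits. For $t<t'$, conditional expectation maps $\mathcal C_{t'}$ into $\mathcal C_t$.

**Lemma 5.3.** If $t$ is regular, then $\mathcal C_t$ is closed under products.

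*Proof.* Approximating one factor and then the other, it suffices to show that $a(t)b(t)\in\mathcal C_t$ for monomials $a,b$. Given a small $\gamma>0$, choose large $i,j$ with $a_i=a_j=a$, $s_j\in(t,t+\gamma)$ and $s_i\in(t+2\gamma,t+3\gamma)$. Consider the polynomial
$$b^*=\frac b{s_i-s_j}\Big(\frac{\chi_i}{\lambda_i}-\frac{\chi_j}{\lambda_j}\Big).$$
By Lemma 5.1(a),
$$b^*_u(t)=\frac1{s_i-s_j}\int_{s_j}^{s_i}E[b_ua_u(r)\mid\mathcal F_t]\,dr+O\Big(\frac{\lambda_i+\lambda_j}\gamma\Big).$$
Hence
$$\limsup_d\|b^*(t)-a(t)b(t)\|\le\big(n_a(t+3\gamma)-n_a(t)\big)^{1/2}+C(\lambda_i+\lambda_j)/\gamma.$$
Let $i,j\to\infty$ and then $\gamma\to0$. ∎

**Lemma 5.4.** Let $t$ be regular, $t<t'\le1$ and $\psi\in\mathcal C_{t'}$. For any uniformly bounded family $Y=Y(u_{-j})$,
$$[\![\mathrm{Cov}(\psi_{u_j},Y\mid\mathcal F_t)]\!]\to0.$$

*Proof.* By (5.4), we may take $\psi=a(t')$ for a monomial $a$. Replacing $Y$ by $E[Y\mid\mathcal F_{t'}]$, we may then replace $a(t')$ by $a$. Assume $|Y|\le1$.

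Choose $i$ with $a_i=a$ and $s=s_i\in(t,t+\gamma)$. Put $\varrho=(n_a(t+\gamma)-n_a(t))^{1/2}$. By (5.4) and the formula for total covariance,
$$[\![\mathrm{Cov}(a_{u_j},Y\mid\mathcal F_t)]\!]\le[\![\mathrm{Cov}(a_{u_j},Y\mid\mathcal F_s)]\!]+C\varrho+o(1).$$

By Lemma 5.2, there are numbers $\gamma_d\to0$ such that the tuples with $\bar q(u_j\mid u_{-j})>\gamma_d$ contribute $o(1)$. For fixed $u_{-j}$, give the other sites $u$ the weights
$$w_u=\bar q(u\mid u_{-j})\,\mathbf 1_{\{\bar q(u\mid u_{-j})\le\gamma_d\}}.$$
After applying the Mecke formula to $u_{-j}$, the total weight has mean at most one and variance at most $\gamma_d$. The event that it exceeds $2$ therefore contributes $O(\gamma_d)$. Outside this event, $|w|_2^2\le2\gamma_d$, and two uses of the Cauchy–Schwarz inequality give
$$\sum_uw_u|\mathrm{Cov}(a_u,Y\mid\mathcal F_s)|\le C\Big(\sum_{u,u'}w_uw_{u'}\mathrm{Cov}(a_u,a_{u'}\mid\mathcal F_s)^2\Big)^{1/4}.$$
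Apply Lemma 5.1(b) to $w/2$, average over $u_{-j}$ by Jensen's inequality, and use (5.4) for $\Delta$. We obtain
$$\limsup_d\,[\![\mathrm{Cov}(a_{u_j},Y\mid\mathcal F_s)]\!]\le Ct^{-1/4}\big(\varrho^{1/2}+\lambda_i\big)^{1/4}.$$
Let $i\to\infty$ and then $\gamma\to0$. ∎

Given $\eta>0$, choose a grid with $t_0,\dots,t_{L-1}$ regular, $t_0\le\eta$ and $t_k\le(1+\eta)t_{k-1}$. Define $\tau_u(k)$ by (4.4) for the spin $\sigma_u$ under $P$.

**Theorem 5.5 (Factorization).** For every $M>0$, with the supremum taken over functions $W$ of $r$ spins such that $\|W\|_\infty\le M$,
$$\Big[\!\!\Big[\sup_W\Big(\big|X_0^P\big(W(\sigma_{u_1},\dots,\sigma_{u_r})\big)-E\,\Psi\big(W;\tau_{u_1}(0),\dots,\tau_{u_r}(0)\big)\big|-\eta(1+\|W\|_\infty)^2\Big)_+\Big]\!\!\Big]\to0.$$

*Proof.* We first claim that $\varphi(\tau_u(k))\in\mathcal C_{t_k}$ for every continuous $\varphi$ on $\mathcal S_k$. This is clear for $k=L$. If it holds for $k$, then
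$$\int\varphi\,d\tau_u(k-1)=E[\varphi(\tau_u(k))\mid\mathcal F_{t_{k-1}}]\in\mathcal C_{t_{k-1}}.$$
Such integrals separate the points of $\mathcal S_{k-1}$. Lemma 5.3 and the Stone–Weierstrass theorem complete the induction.

Next, for every continuous $\varphi$ on $\mathcal S_k^r$,
$$\Big[\!\!\Big[E\big[\varphi(\tau_{u_1}(k),\dots,\tau_{u_r}(k))\mid\mathcal F_{t_{k-1}}\big]-\int\varphi\ d\bigotimes_j\tau_{u_j}(k-1)\Big]\!\!\Big]\to0.\tag{5.5}$$
For product functions, this follows from Lemma 5.4 by splitting off one factor at a time. The general case follows by uniform approximation.

Define $\widetilde X_L=W(\sigma_{u_1},\dots,\sigma_{u_r})$ and $\widetilde X_{k-1}=t_k^{-1}\ln E[e^{t_k\widetilde X_k}\mid\mathcal F_{t_{k-1}}]$. By (5.5) and backward induction,
$$[\![\widetilde X_0-\Psi(W;\tau_{u_1}(0),\dots,\tau_{u_r}(0))]\!]\to0.$$
Both terms are Lipschitz in $W$, so a finite net allows us to insert the supremum over $W$.

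Finally, $\widetilde X_0$ arises from $X^P_{t_0}(W)$ by increasing each exponent by a factor of at most $1+\eta$. Therefore
$$X^P_{t_0}(W)\le\widetilde X_0\le(1+\eta)^{-1}X^P_{t_0}((1+\eta)W)\le X^P_{t_0}(W)+2\eta\|W\|_\infty.$$
Since $t_0\le\eta$, Hoeffding's inequality also gives $0\le X_0^P(W)-EX^P_{t_0}(W)\le\eta\|W\|_\infty^2/2$. ∎

### 5.4 Inserting Sites

A *kernel* assigns to each displacement $z$ a symmetric subprobability measure $\kappa(z,\cdot)=\kappa(-z,\cdot)$ on $[-\theta_0,\theta_0]$, of mass at most $Cq(z)$. A pair at displacement $z$ receives the edge $W_\theta$ with probability $\kappa(z,d\theta)$, and otherwise receives no edge.

Take a tree pattern independent of the base system, and insert some of its vertices as new sites with marks. Join them to $\Pi$ by independent edges from a kernel. Divide the new sites into groups. Give each group an output spin and a log-weight depending on its own spins.

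Together with its edges to $\Pi$, each group is a gadget, whose inputs have the types $\tau_u(0)$. Let $\hat\tau_1,\dots,\hat\tau_m$ be the output types. Let $\partial\Phi(W)$ be the change in $\Phi$ when a function $W$ of the outputs is added to the enlarged system.

**Proposition 5.6.** With the supremum taken over all $W$ and all group log-weights bounded by $M$,
$$\limsup_d\mathbb E\sup\big|\partial\Phi(W)-E\,\Psi(W;\hat\tau_1,\dots,\hat\tau_m)\big|\le C(\eta+\delta).$$
The constant does not depend on $\eta$, $\delta$ or the base system.

*Proof.* Remove the marks of the new sites, at a cost of $C\delta$. Their spins are averaged at time $1$ with exponent $1$. By (4.3), the increment becomes $X_0^P(W^*)-X_0^P(0^*)$.

The number $r$ of edges to $\Pi$ has bounded moments, and $W^*$ and $0^*$ are bounded by $C(1+r)$. By (5.3), two new sites share a neighbor with probability tending to zero. Fix the number of neighbors of each new site. On this event, when the neighbors are distinct, the expectation of a nonnegative family $Y$ evaluated at the neighbors is at most $C^r[\![Y]\!]$.

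Apply Theorem 5.5 to $W^*$ and $0^*$, and then use (4.5). The quantity to be estimated is at most $2M$, so we may sum over the numbers of neighbors. ∎

## 6 Establishing the Limit for Truncated Couplings

### 6.1 Comparison of Kernels

Consider a Poisson process of unit intensity on the torus, with the red bonds, their factors, and the source term of Section 3. We also allow the case with no red bonds and no source term. Give the non-red pairs independent edges from a kernel $\kappa$. Let $F(\kappa)$ be the expected log-partition function divided by $V$.

Let $p^\circ(z)$ be the probability that a pair at displacement $z$ is red, and put
$$\kappa_k(z)=(1-p^\circ(z))\int\theta^k\,\kappa(z,d\theta).$$
Write $\widehat{\kappa}_k(\zeta)=\int e^{i\zeta\cdot z}\kappa_k(z)\,dz$ for its Fourier coefficients.

**Proposition 6.1.** Suppose that $\liminf_d\inf_\zeta\big(\widehat\kappa_k(\zeta)-\widehat\kappa'_k(\zeta)\big)\ge0$ for every even $k\ge2$. Then
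$$\limsup_d\big(F(\kappa)-F(\kappa')\big)\le0.$$

*Proof.* Add the marks and use the kernel $(1-t)\kappa+t\kappa'$. The derivative of $V^{-1}\mathbb E\Phi$ in $t$ is
$$\frac1{2V}\iint(1-p^\circ(x-y))\int\mathbb E\,\partial\Phi\big(W_\theta(\sigma_x,\sigma_y)\big)\,(\kappa'-\kappa)(x-y,d\theta)\,dx\,dy.\tag{6.1}$$
The increment is taken in the system on $\Pi\cup\{x,y\}$ with no bond between $x$ and $y$. The expression is uniformly bounded. Fix $t$, and pass to a subsequence that realizes its lower limit and on which Section 5.3 applies.

At a cost of $C/n$, restrict to the event that the red components $\mathsf C,\mathsf C'$ of $x,y$ have at most $n$ sites each. Apply the Mecke formula to their other sites. Let $M_x(d\mathsf C)$ be the measure obtained by placing $j<n$ further points according to Lebesgue measure divided by $j!$, drawing red bonds among these points and $x$, and requiring connectedness.

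By a sum over spanning trees, the positions in (6.1) are then dominated by a constant times a finite sum of tree patterns. Up to an error $o(1)$, the two components are therefore distinct trees with no further bonds within or between them. The remaining sites form a base system, reweighted by $\Lambda_{\mathsf C}\Lambda_{\mathsf C'}$, where
$$\Lambda_{\mathsf C}=\prod_{u\in\Pi}\prod_{z\in\mathsf C}\big(1-p^\circ(u-z)\big)\le1.$$

Apply Proposition 5.6 with groups $\mathsf C,\mathsf C'$ and outputs $x,y$, and expand by (4.7). Given the base system and its marks, define
$$\phi_{\boldsymbol\gamma}(x)=\int\Lambda_{\mathsf C}\ \mathbb E_{\rm edges}\,r_{\boldsymbol\gamma}(\hat\tau_{\mathsf C})\ M_x(d\mathsf C),$$
where the expectation is over the edges from $\mathsf C$ to $\Pi$. This function is bounded by a constant $C_n$. Up to an error of at most $C/n+C_n(\eta+\delta)+o(1)$, the expression (6.1) equals
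$$\sum_{k\text{ even}}\frac1{2kV}\sum_{\boldsymbol\gamma}\mathbb E[w_{\gamma_1}\cdots w_{\gamma_k}]\ \mathbb E\iint(\kappa_k-\kappa'_k)(x-y)\,\phi_{\boldsymbol\gamma}(x)\phi_{\boldsymbol\gamma}(y)\,dx\,dy.$$
The $k$th term is $O(\theta_0^k)$, and by Parseval's identity its lower limit is nonnegative. Let $\eta\to0$ and integrate in $t$ by Fatou's lemma. Then let $\delta\to0$ and finally $n\to\infty$. ∎

Let $R_d$ be the radius of the ball of unit volume. Suppose that $\psi(z)=\psi_0((|z|/R_d)^d)$, where $\psi_0$ is a fixed bounded function supported in $[0,D]$. Then, uniformly in $\zeta$,
$$\widehat\psi(\zeta)=e^{-R_d^2|\zeta|^2/2d}\int_0^D\psi_0(v)\,dv+o(1).\tag{6.2}$$
Indeed, if $e$ is uniform on the unit sphere, then $\sqrt d\,v^{1/d}e_1$ converges in total variation to a standard Gaussian for each $v>0$.

The truncated Euclidean model corresponds to a kernel whose moments $\kappa_k$ have this form. We always take $\ell_d$ so large that its free energy on the torus is $f_d^\varepsilon(\mu)+o(1)$.

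### 6.2 The Upper Bound

In both models, the red component of a typical site, labeled by the pairs $(v,\xi)$, converges in total variation to the same subcritical Poisson Galton–Watson tree $\mathsf C$. In the Euclidean model this follows by exploring the component and using (5.3).

Let $\mathcal A(\mathsf C,\rho,\mu)$ be the value of the system on $\mathsf C$, with its source term and with $\rho$-fields at intensity $\nu'$ at each site. Set
$$\mathcal P(\rho,\mu)=\mathbb E\big[|\mathsf C|^{-1}\mathcal A(\mathsf C,\rho,\mu)\big]-\tfrac12\mathcal B(\nu',\rho).$$

**Proposition 6.2.** For every trial and every $|\mu|\le1$,
$$\max\Big\{\limsup_df_d^\varepsilon(\mu),\ \limsup_NF_N^\varepsilon(\mu)\Big\}\le\mathcal P(\rho,\mu).$$
Moreover, $\mathcal P(\rho,0)\le\mathcal P(\rho)$ and $\limsup_df_d^\varepsilon(0)\le\liminf_NF_N^\varepsilon(0)$.

*Proof.* For the constant kernel $\kappa'=\nu'/V$, we have $\widehat\kappa'_k(\zeta)=\mathbf 1_{\{\zeta=0\}}\int\theta^kd\nu'+o(1)$. Proposition 6.1 and (6.2) give
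$$f_d^\varepsilon(\mu)\le F(\nu'/V)+o(1).\tag{6.3}$$
Condition on the sites and the red bonds. The remaining edges on the right can be coupled with the Poisson edges of Lemma 4.1 so that $O(\sqrt V)$ of them differ in expectation. The same is true in the truncated Lévy model, with $N$ in place of $V$.

Apply Lemma 4.1 with $\nu_1=\nu'$. Then $\Phi_{\rm field}$ is a sum over red components. Each term is bounded by a constant times the number of sites and bonds of its component, so large components are negligible. This proves the first assertion.

For the second, apply Lemma 4.1 with $\nu_1=\nu^\circ$ to $N$ spins that carry the field $h$ and $\rho$-fields at intensity $\nu'$. Divide by $N$ and let $N\to\infty$. This gives
$$\mathbb E\big[|\mathsf C|^{-1}\mathcal A(\mathsf C,\rho,0)\big]\le\mathcal A(\rho)-\tfrac12\mathcal B(\nu^\circ,\rho).$$

For the third, use (6.3) without red bonds. When $V=N$ is an integer, $F(\nu/V)=F_N^\varepsilon(0)+o(1)$, since the two systems differ by $O(\sqrt N)$ sites in expectation. Choose the volumes along a sequence that realizes the lower limit of $F_N^\varepsilon(0)$. ∎

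### 6.3 The Lower Bound

**Proposition 6.3.** We have $\liminf_df_d^\varepsilon(0)\ge\mathcal P_\varepsilon$.

*Proof.* We use no red bonds. Put $c=1/\varepsilon$ and $\psi=\mathbf 1_B/D$. By (6.2) and Proposition 6.1 applied in both directions,
$$f_d^\varepsilon(0)=F(\psi\nu)+o(1).$$
For $c/D\le p\le1$, consider sites of intensity $p$ with the kernel $\psi\nu/p$. The mean degree is then $c$ for every $p$. Add the marks and put $\varphi(p)=V^{-1}\mathbb E\Phi$. Poisson differentiation gives
$$\varphi'(p)=A-\tfrac12B_1.$$
Here $A$ is the expected change in $\Phi$ when a uniform site $x$ is added with its edges. The term $B_1$ is $\int\mathbb E\,\partial\Phi(W_\theta(\sigma_y,\sigma_z))\,\nu(d\theta)$ for two inserted sites with no edge between them, where $y$ is uniform and $z-y$ has density $\psi$. Define $B_2$ in the same way, but with $y,z$ independent and uniform in $x+B$.

Fix $p$ and choose a subsequence as in the proof of Proposition 6.1. By Poisson thinning, the neighbors of $x$ are a Poisson($c$) number of independent uniform points in $x+B$. Given $x$, the other sites are independent of these neighbors. Their law has density
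$$\Lambda=e^c\big(1-c/(pD)\big)^{|\Pi\cap(x+B)|}\le e^c$$
with respect to the Poisson process of intensity $p$.

Regard the neighbors of $x$ as inserted sites, each in its own group. With probability tending to one, there are no edges among them. Given the base system and its marks, let $\rho_x$ be the law of the output type of a site that is inserted uniformly in $x+B$ with random edges. Sum over $\sigma_x$, discard the marks of $x$, and apply Proposition 5.6. This gives
$$A\approx\mathbb E[\Lambda\,\mathcal A(\rho_x)].$$
Here $\approx$ allows an error whose upper limit in $d$ is at most $e_n+C_n(\eta+\delta)$ for every $n$. The term $e_n\to0$ comes from discarding the cases with more than $n$ neighbors.

Use the same thinning in $B_2$, and insert the thinned points together with $y$ and $z$. The function $W_\theta(\sigma_y,\sigma_z)$ does not involve the thinned points. Hence
$$B_2\approx\mathbb E[\Lambda\,\mathcal B(\nu,\rho_x)].$$
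Since $\mathbb E\Lambda=1$, it follows that
$$A-\tfrac12B_2\approx\mathbb E[\Lambda\,\mathcal P(\rho_x)]\ge\mathcal P_\varepsilon.\tag{6.4}$$

We can also apply Proposition 5.6 to $B_1$ and $B_2$ without thinning. In $B_2$, the displacement $z-y$ has density $\psi*\psi$. By (4.7),
$$B_2-B_1\approx\sum_{k\text{ even}}\frac{\int\theta^kd\nu}{kV}\ \mathbb E\iint(\psi-\psi*\psi)(y-z)\,\mathcal K_k(\hat\tau_y,\hat\tau_z)\,dy\,dz.\tag{6.5}$$
By (6.2), $\widehat\psi-\widehat\psi^{\,2}\ge-o(1)$ uniformly. Average over the independent edges of $y$ and $z$ and use Parseval's identity. This shows that the right side of (6.5) has nonnegative lower limit.

Combining (6.4) and (6.5) and letting $\eta\to0$, we get
$$\liminf_d\varphi'(p)\ge\mathcal P_\varepsilon-e_n-C_n\delta,$$
with error bounds uniform in $p$. The derivatives are uniformly bounded, and $|\varphi(c/D)|\le C/D$ with $C$ independent of $D$. Integrate over $p$ by Fatou's lemma. Then let $\delta\to0$, $n\to\infty$ and $D\to\infty$, in that order. ∎

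## 7 Establishing the Limits of the Free Energy and the Gibbs Measure

### 7.1 Proof of Theorem 2.1

Propositions 6.2 and 6.3 give
$$\lim_df_d^\varepsilon(0)=\lim_NF_N^\varepsilon(0)=\mathcal P_\varepsilon.$$
The second equality is an instance of the Mézard–Parisi formula [14, 16], which we have not assumed. By Lemma 3.1, all limit points of $f_d$ and of $F_N$ lie within $e(\varepsilon)$ of $\mathcal P_\varepsilon$. Let $\varepsilon\to0$. ∎

### 7.2 Proof of Theorem 2.3

For each $\varepsilon$, choose a trial with $\mathcal P(\rho)\le\mathcal P_\varepsilon+\varepsilon$. The first two derivatives of $\mathcal A(\mathsf C,\rho,\mu)$ in $\mu$ are the expected mean and variance of the source term on one component. They are therefore bounded independently of $\varepsilon$ and $\rho$. Hence
$$\mathcal P(\rho,\mu)\le\mathcal P_\varepsilon+\varepsilon+b_\varepsilon\mu+C\mu^2,\qquad|b_\varepsilon|\le C.$$
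Let $\varepsilon\to0$ along a sequence on which $b_\varepsilon$ converges to some $b$. Lemma 3.1 and Proposition 6.2 yield, for $|\mu|\le1$,
$$\max\Big\{\limsup_df_d(\mu),\ \limsup_NF_N(\mu)\Big\}\le f+b\mu+C\mu^2.\tag{7.1}$$
By Lemma 3.1, this also holds for the original Lévy model, with fair signs.

At $\mu=0$ both free energies converge to $f$. Convexity bounds the derivative at zero by the difference quotients at $\pm\mu$. Letting $\mu\to0$ after the other limits, we obtain
$$F_N'(0)\to b,\qquad\lim_d\limsup_\ell|F_{d,\ell}'(0)-b|=0.$$
By (3.1), all limit points of $G_N$, and all iterated limit points of $G_{d,\ell}$, lie within $Cp_0$ of one number. Let $p_0\to0$. ∎

### 7.3 Proof of Corollary 2.4

Let $c$ be the correlation of $\sigma_x$ and $\sigma_y$ when their bond is deleted. Then $\langle\sigma_x\sigma_y\rangle=\Theta(c,J_{xy})$.

In the Lévy model, $c$ is independent of $J_{xy}$. Let $\varpi$ be a subsequential limit of its law. Apply Theorem 2.3 to a single edge, with $g=g_0(J)\sigma_x\sigma_y$ and $g_0$ arbitrary. This shows that the function $x\mapsto\int\Theta(c,x)\,\varpi(dc)$ does not depend on the subsequence.

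The Taylor coefficients of this function in $\tanh\beta x$ are $\int c\,d\varpi$ and $\pm\int(c^{k-1}-c^{k+1})\,d\varpi$ for $k\ge1$. They determine $\varpi$, so the law of $c$ converges. Since $J_{12}\to0$ in probability, $\mathbb E\langle R_k^2\rangle=\mathbb Ec^k+o(1)$. Both limits for the Lévy model follow. The last integral in the statement is positive because $\Theta(c,\cdot)$ has at most one zero.

In the Euclidean model, insert a uniform site $x$ and the site $y=x+R_dv^{1/d}e$, where $e$ is a uniform direction. Call the correlation without their bond $c_v$. The same argument applies to the law of $c_1$, provided that $c_v-c_1\to0$ in probability for each $v$, uniformly in $\ell$. To prove this, use the same $x$, $e$, $\Pi$ and amplitudes for $v$ and for $1$.

Let $\langle\cdot\rangle^\circ$ be the Gibbs expectation with all bonds of $y$ deleted. Put $\theta_z=\tanh(\beta J_{yz})$ and $Y=\prod_{z\in\Pi}(1+\theta_z\sigma_y\sigma_z)$. Define $y',\theta_z',Y'$ in the same way for $v=1$. Then
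$$|c_v-c_1|\le2\,\langle|Y-Y'|\rangle^\circ\,\langle1/Y\rangle^\circ.$$
The average of the last factor over the signs is $\prod_z\cosh^2(\beta J_{yz})$, which is tight. By symmetry of the amplitudes and the exponential formula for $\Pi$,
$$\mathbb E\langle(Y-Y')^2\rangle^\circ=e^{\int\mathbb E\theta_z^2\,dz}+e^{\int\mathbb E\theta_z'^2\,dz}-2e^{\int\mathbb E\theta_z\theta_z'\,dz},$$
where the integrals are over the cube. It remains to show that $\int_{\mathbb R^d}\mathbb E(\theta_z-\theta_z')^2\,dz\to0$.

We have $|y-y'|=O(R_d/d)$. If $v_{yz}$ is fixed and $z-y$ has uniform direction, then $|z-y'|^2=|z-y|^2(1+O(d^{-3/2}))$ in probability. Thus $v_{y'z}\to v_{yz}$ in probability. The integrals of $\mathbb E\theta_z^2$ and $\mathbb E\theta_z'^2$ over $\mathbb R^d$ equal the same finite constant for all $d$, and $\theta_z\theta'_z\ge0$. Fatou's lemma applied to the cross term finishes the proof. ∎

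## 8 Establishing the Dilute Limit of the RKKY Model

In this section $\alpha=1$, $d\ge3$ is fixed, and constants may depend on $d$. We define the source term and the truncation as in Section 3. The signs are no longer independent, so the distant bonds need a new estimate.

**Lemma 8.1.** As $\varepsilon\to0$, the change in $F^\omega_{d,\ell}(\mu)$ caused by truncation tends to zero, uniformly in $\ell$, $\omega\ge1$ and $|\mu|\le1$.

*Proof.* Deleting the bonds with $v>1/\varepsilon$ changes $\ln\widehat Z$ by at most
$$\beta\max_\sigma\Big|\sum J_{xy}\sigma_x\sigma_y\Big|+\frac{\beta^2}2\sum J_{xy}^2,\tag{8.1}$$
where the sums are over those bonds. The second term has mean $O(\varepsilon\ell^d)$.

For the first term, let $j_R(z)$ be the interaction restricted to $R<|z|\le2R$, where now $R\ge1$ is arbitrary. Then $|j_R|\le CR^{-d}$, and
$$\widehat{j}_R(\zeta)=C\int_1^2\cos(\omega Rs)\,b(R|\zeta|s)\,\frac{ds}s,$$
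where $b$ is the radial Fourier transform of the uniform measure on the unit sphere. We have $|b|,|b'|\le1$, and $|b(t)|\le C/t$ because $d\ge3$. Use this decay when $R|\zeta|\ge\sqrt R$, and integrate by parts otherwise. In both cases $|\widehat j_R(\zeta)|\le CR^{-1/2}$.

Tile space by cubes of side $R$, and let $A$ be a union of at most two tiles. Consider the matrix $\mathsf J=(j_R(x-y))_{x,y\in\Pi\cap A}$. The terms of $\mathbb E\operatorname{tr}\mathsf J^4$ with a repeated site contribute $O(R^{-d})$. The other terms give the trace of the fourth power of an integral operator with kernel $j_R(x-y)$, restricted to $A\cap[0,\ell]^d$. This operator has norm at most $\|\widehat j_R\|_\infty$ and bounded Hilbert–Schmidt norm. Hence $\mathbb E\operatorname{tr}\mathsf J^4\le C/R$.

For every $\sigma$, the interaction within one tile or between two tiles is at most $|\Pi\cap A|(\operatorname{tr}\mathsf J^4)^{1/4}$ in absolute value. By Hölder's inequality, this has mean at most $CR^{d-1/4}$. At most $C(\ell/R)^d$ pairs of tiles interact. Summing over dyadic $R\ge R_d\varepsilon^{-1/d}$, we bound the mean of the first term of (8.1) by $C\varepsilon^{1/(4d)}\ell^d$.

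The bonds with $v<\varepsilon$ are removed as in Lemma 3.1, since (3.2) uses no symmetry. ∎

**Proof of Theorem 2.5.** The bound (3.3) holds for the truncated RKKY model, uniformly in $\omega$. With Lemma 8.1, it shows that $f_d^\omega(\mu)=\lim_\ell F^\omega_{d,\ell}(\mu)$ exists. It also reduces the convergence
$$f_d^\omega(\mu)\to f_d(\mu)\quad\text{as }\omega\to\infty\tag{8.2}$$
to the corresponding statement for the truncated model in one fixed cube.

Condition on there being $n$ sites $x_1,\dots,x_n$ in that cube. Let $k_{ij}$ be integers, not all zero. The function $\sum_{i<j}k_{ij}|x_i-x_j|$ is real analytic on the connected set of configurations of distinct points. It is not constant, because it fails to be differentiable at a generic collision $x_i=x_j$ with $k_{ij}\ne0$. Its gradient is thus nonzero almost everywhere, and it maps absolutely continuous measures to absolutely continuous measures.

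By the Riemann–Lebesgue lemma, the positions and the phases $\omega|x_i-x_j|$ modulo $2\pi$ converge jointly in law to the positions and independent uniform phases. The truncated effective free energy, averaged over the colors, is bounded by $Cn^2$ and is almost everywhere continuous in these variables. Dominated convergence proves (8.2).

Taking $\mu=0$ and using Theorem 2.1 gives the assertions on the free energy. For a local observable, (8.2), (7.1) and convexity show that $(F^\omega_{d,\ell})'(0)$ tends to the number $b$ of Section 7.2 in the stated order of limits. The bound (3.1) remains valid uniformly in $d$ and $\omega$, because $|J_{xy}|\ge K$ implies $v_{xy}\le\pi/(2K)$. Letting $p_0\to0$ completes the proof. ∎
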